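\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\gr}{\nabla}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rms}[1]{\Vert #1\Vert_{\mathrm{rms}}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\FLMP}{\textnormal{\texttt{FLMP}}}
\newcommand{\FLANP}{\textnormal{\texttt{FLANP}}}
\newcommand{\Solve}{\textnormal{\texttt{Solve}}}
\newcommand{\Minimize}{\textnormal{\texttt{Minimize}}}

\title{\textbf{The Wall-Clock Complexity of\\ Straggler-Resilient Federated Learning}}
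\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{federated learning} a sample can be processed only by the client that owns it, so slow clients can dictate the training time. We study the model of Reisizadeh, Tziotis, Hassani, Mokhtari and Pedarsani, in which $N$ clients with different speeds hold $s$ i.i.d.\ samples each and the loss is strongly convex with condition number $\kappa$. Let $t_b$ be the least time in which the network can evaluate gradients on $b$ distinct samples, and suppose the target accuracy calls for $M\gtrsim\kappa$ samples. We propose a multilevel participation scheme whose runtime is $\max_{b\le M}t_b\max\{1,\sqrt{\kappa/b}\}$ up to a subpolynomial factor. In high dimension we prove a lower bound of the same form, for every profile of speeds and all randomized asynchronous first-order methods. For exponentially distributed computation times we find the optimal time to statistical accuracy with its exact leading constant. It is of order $s$ whenever $\kappa\le(Ns)^{1-\delta}$, compared with $\kappa s\log N$ for the \FLANP{} algorithm of Reisizadeh et al. On some profiles our method is also polynomially faster than accelerated Rennala SGD, even when the latter has an unlimited supply of fresh samples.
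\end{abstract}

\section{Introduction}

In federated learning, a server fits a model to data that are spread over many clients (nodes) and never leave them. Work therefore cannot be moved from a slow device to a fast one, and the slow devices, or \emph{stragglers}, become a bottleneck. \citet{flanp} studied this problem for $N$ nodes that store $s$ i.i.d.\ samples each and need $T_1\le\dots\le T_N$ time units per gradient. Their algorithm \FLANP{} begins with the $n_0$ fastest nodes and repeatedly doubles the number of participants. For losses with condition number $\kappa$, it reaches the statistical accuracy $c/(Ns)$ of the whole data set in time
\begin{equation}\label{eq:flanp}
O\big(\kappa s\,(T_{n_0}+T_{2n_0}+\dots+T_N)\big).
\end{equation}
For standard exponential computation times this has mean of order $\kappa s\log N$, a factor $\log(Ns)$ below their bound for full participation.

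In this paper, we ask how fast \emph{any} first-order method can be in this model. Let $t_b$ be the $b$-th smallest of the numbers $jT_i$, $1\le j\le s$, $1\le i\le N$. If the target accuracy calls for $M$ samples, the answer is governed by
\begin{equation}\label{eq:psi}
\Psi(M):=\max_{1\le b\le M}\ t_b\,\max\big\{1,\sqrt{\kappa/b}\big\}.
\end{equation}
In words, for each $b\le\kappa$ the server has to wait about $\sqrt{\kappa/b}$ times for a batch of $b$ samples, and it has to wait once for all $M$. The most expensive of these requirements determines the runtime.

To see how this can be attained, note that a subsample of size $b$ is a good model of the full risk once a proximal term has lowered the condition number to about $b$. An accelerated proximal method needs about $\sqrt{\kappa/b}$ such subproblems. We solve each of them by the same method on a smaller subsample, and continue recursively. Fast nodes own few samples, so these must be reused in many subproblems, and a small random perturbation keeps the iterates nearly independent of them. Since the data are exchangeable, we can also arrange that the most frequently used samples are the ones on the fastest nodes. Our main contributions are as follows.
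\begin{itemize}
\item We give a \textbf{F}ederated \textbf{L}earning method with \textbf{M}ultilevel \textbf{P}articipation, \FLMP{}, with runtime $\Gamma\,\Psi(M)$ for a subpolynomial factor $\Gamma$. It needs a variance bound only at the optimum, and none of the uniform convergence assumptions behind \eqref{eq:flanp}.
\item We prove that $\Omega(\Psi(M))$ time is necessary for every profile of speeds, up to a constant factor in the accuracy, when $M\gtrsim\kappa$ and the dimension is large (Theorem~\ref{thm:main}).
\item We show that a one-pass variant is optimal with the exact leading constant for exponential computation times (Theorem~\ref{thm:sharp}). This improves \eqref{eq:flanp} by a factor of order $\kappa\log N$.
\end{itemize}

\paragraph{Related Work.}
The doubling scheme of \citet{flanp} was extended to personalized learning by \citet{srpfl}. Minimax wall-clock complexity for workers with different speeds was formalized by \citet{rennala}, in a model where every worker can draw fresh stochastic gradients indefinitely. For $\mu$-strongly convex objectives, gradient variance $\sigma^2$ and accuracy $\eps$, the optimal time in that model is
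\begin{equation}\label{eq:rennala}
\min_{i\le N}\Big(\frac1i\sum_{j\le i}\frac1{T_j}\Big)^{-1}\Big(\sqrt\kappa+\frac{\sigma^2}{i\mu\eps}\Big)
\end{equation}
up to logarithms, and it is obtained from accelerated Rennala SGD \citep[see][Eq.~(6)]{tyurin26}. Later work covers synchronous methods \citep{begunov}, similarity between local objectives \citep{tyurin26}, and variance reduction for nonconvex problems \citep{freya,mvr}. Our setting differs from that of \eqref{eq:rennala} in two ways. A fast node can run out of data, and each individual loss is smooth, strongly convex and available for repeated queries. The second difference is what allows us to go below \eqref{eq:rennala}.

Our method builds on several known ideas. The surrogate objective is that of DANE \citep{dane}. It is related to SVRG \citep{svrg}, statistical preconditioning \citep{spag} and one-step corrections \citep{frostig,jordan}. Accelerated proximal outer loops are due to \citet{guler}, \citet{app} and \citet{catalyst}. Nested hierarchies appear in Laplacian solvers \citep{spielman} and in nested variance reduction \citep{snvrg}. The closest work technically is that of \citet{jin}, who introduced the device of perturbing accurate subproblem solutions so that samples can be reused. For one chosen $b$, they minimize a finite sum with $\widetilde O(\sqrt{\kappa/b})$ full gradients and access to $\widetilde O(b)$ distinct components. We apply their device recursively, which gives this trade-off at all scales $b$ in a single run. Our hard instance uses smoothed Nemirovski functions \citep{guzman,diakonikolas} in orthogonal blocks, as in finite-sum lower bounds \citep{woodworth}. We add a scheduling argument that accounts for both the speeds and the limited local data.

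\section{Federated Learning Setup}\label{sec:setup}

There are $N$ nodes with $s$ samples each. The $n:=Ns$ samples are drawn independently from a distribution $\mathcal P$ before training starts. We label them $z_1,\dots,z_n$ in a way that does not depend on their values, and write $f_a:=\ell(\cdot,z_a)$ for the loss of sample $a$, a function on $\mathbb R^d$. For a list $S$ of labels, possibly with repetitions, let
\[
F_S:=\frac1{|S|}\sum_{a\in S}f_a,\qquad F_n:=F_{(1,\dots,n)},\qquad F:=\E_{Z\sim\mathcal P}\,\ell(\cdot,Z).
\]
Their minimizers are $w_S$, $w_n$ and $w^*$. The losses are $\mu$-strongly convex and $L$-smooth with $\kappa=L/\mu$, the gradient variance at $w^*$ is at most $\sigma^2$, and $\|w^*\|\le R$. These assumptions are stated formally in Section~\ref{sec:opt} and are in force throughout. The letter $C$ denotes absolute constants.

\medskip\noindent\textbf{Statistical Accuracy.}
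As in \citet{flanp}, a model $\hat w$ is judged on the empirical risk of \emph{all} the data:
\[
\err(\hat w):=\E\big[F_n(\hat w)-F_n(w_n)\big].
\]
The expectation is over the data and the algorithm. We treat every target $\err(\hat w)\le\eps$. Statistical accuracy is the case $\eps=c/n$ for a constant $c>0$. The number of samples that a target calls for is described by
\begin{equation}\label{eq:M}
\cE(M):=\frac{\sigma^2}{2\mu}\Big(\frac1M-\frac1n\Big),\qquad
M_\eps:=\min\{M\in[n]:\cE(M)\le\eps\}=\Big\lceil\Big(\frac1n+\frac{2\mu\eps}{\sigma^2}\Big)^{-1}\Big\rceil .
\end{equation}

\noindent\textbf{System Heterogeneity Model.}
Whenever node $i$ is idle, an algorithm may request the value and gradient of the loss of one of its samples at any point. The node is then busy for $T_i$ time units, after which the answer is known to everyone. The times $0<T_1\le\dots\le T_N$ are known. As in \eqref{eq:flanp} and \eqref{eq:rennala}, communication and all other computation are free. Requests may depend in any way on earlier answers and on random bits, so local updates and asynchronous methods are included. We let $T^*(\eps)$ be the infimum of the deadlines by which some algorithm achieves $\err\le\eps$ on every instance $(\ell,\mathcal P)$ with the given parameters $\mu,L,\sigma,R,d$.

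Give the $j$-th sample of node $i$ the time $jT_i$, and \emph{rank} all samples by these times $t_1\le\dots\le t_n$, breaking ties by a fixed rule. A \emph{pass} over a set of samples evaluates their gradients at one common point, and each node returns only weighted sums of its gradients. A pass over the $b$ samples of lowest rank takes time $t_b$. Conversely, the number of distinct samples that can be evaluated by time $t$ is at most
\[
K(t):=\sum_{i=1}^N\min\{s,\lfloor t/T_i\rfloor\},\qquad\text{and}\qquad K(t)\ge b\iff t\ge t_b .
\]

\section{Multilevel Node Participation Approach}\label{sec:method}

We first explain which samples \FLMP{} uses and how they are matched to nodes. We then describe the recursive solver.

\subsection{\FLMP{}: Matching Samples to Speeds}

The next proposition shows that the risk of all $n$ samples can be minimized to statistical accuracy without reading all of them.

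\begin{prop}\label{prop:erm}
Let $S$ be a fixed set of $M$ labels with $8\kappa\le M\le n$. Then $\err(w_S)\le9\,\cE(M)$ and $\E[F(w_S)-F(w^*)]\le4\sigma^2/(\mu M)$.
\end{prop}

Given the target $\eps$, the algorithm uses the parameters
\begin{gather*}
U:=U_0+d+\kappa+8R\sqrt{L\,(1/\eps+\mu n/\sigma^2)},\qquad H:=16\lceil\log_2U\rceil,\qquad J:=\Big\lceil\sqrt{\log_2\kappa/\log_2H}\Big\rceil,\\
q:=\kappa^{1/J},\qquad\theta:=q^{-1/2},\qquad I:=\lfloor\sqrt q\,H\rfloor,\qquad\lambda_j:=Lq^{-j},\qquad b_j:=\lceil144\,q^j\rceil .
\end{gather*}
Here $U_0$ is an absolute constant, large enough that
\begin{equation}\label{eq:U0}
12H^{2J}\le\sqrt U .
\end{equation}
Such a constant exists because $J\log H=O(\sqrt{\log U\log\log U})$.

A \emph{tree grown on a list $S$} has a root at level $J$ that carries $S$. Each vertex at level $j\ge1$ has $H$ children at level $j-1$. The list of each child consists of $b_{j-1}$ independent uniform draws from the list of its parent. The server grows its trees once, on abstract labels, before any computation starts.

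It then decides which sample each label names. Let $W_j$ be the set of labels that occur at level $j$ of some tree, so that $W_0\subseteq\dots\subseteq W_J$. The \emph{placement rule} gives the lowest ranks to $W_0$, the next ones to $W_1\setminus W_0$, and so on up to $W_J$. The remaining labels of the set $B$ in Algorithm~\ref{alg:main}, if there is one, come next, followed by all other labels. No data move. Conditionally on the lists, the rule applies a fixed permutation to i.i.d.\ samples. Hence
\begin{equation}\label{eq:indep}
z_1,\dots,z_n\ \text{are i.i.d.\ and independent of all the lists and of }B,
\end{equation}
and $F_n$ is unaffected. We may therefore analyze the lists as uniform subsamples, while paying for them as the cheapest samples in the network.

\begin{algorithm}[t]
\DontPrintSemicolon
\textbf{Basic variant}, with parameter $M$:\;
\Indp
grow a tree on $S=(1,\dots,M)$ and apply the placement rule\;
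\Return $\Minimize(F_S,0)$\;
\Indm
\textbf{One-pass variant}, with parameters $M$ and $m$:\;
\Indp
draw lists $A,A'$ of $m$ i.i.d.\ uniform labels from $[n]$ and a uniform $M$-subset $B\subseteq[n]$, independently\;
grow one tree on $A$ and one on $A'$, and apply the placement rule\;
$u\gets\Minimize(F_A,0)$\;
make one pass over $A'\cup B$ at $u$\;
\Return $\Minimize\big(F_{A'}+\ip{\gr F_B(u)-\gr F_{A'}(u)}{\cdot},\ u\big)$\;
\Indm
\caption{\FLMP{}}\label{alg:main}
\end{algorithm}

\subsection{The Recursive Solver}

A \emph{level-$j$ problem on $S$} is a function that, up to an additive constant, has the form
\[
P(w)=F_S(w)+\frac{\lambda_j-\mu}{2}\|w\|^2+\ip vw ,
\]
with $v$ known to the server. It is an average over $S$ of $\lambda_j$-strongly convex, $2L$-smooth summands. Note that $\lambda_0=L$ and $\lambda_J=\mu$. Given a point $u$ and a list $S'$ drawn from $S$, the \emph{surrogate}
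\begin{equation}\label{eq:surrogate}
P^{S',u}:=P-F_S+F_{S'}+\ip{\gr F_S(u)-\gr F_{S'}(u)}{\cdot}
\end{equation}
is a level-$j$ problem on $S'$. Forming it takes one pass over $S$.

Algorithm~\ref{alg:solve} reduces a level-$j$ problem to $I$ proximal problems of level $j-1$, and each of those to $H$ surrogates. The same $H$ subtrees serve all $I$ proximal problems. The routine $\Minimize(P,x)$ computes $x'=\Solve(\text{root},P,x)$. It returns $x'$ if $\|\gr P(x')\|\le\|\gr P(x)\|$, and $x$ otherwise.

\begin{algorithm}[t]
\DontPrintSemicolon
\textbf{Input:} a vertex $\nu$ of level $j$, a level-$j$ problem $P$ on its list, a starting point $x$\;
\lIf{$j=0$}{\Return the result of $H$ gradient steps on $P$ from $x$ with stepsize $1/(2L)$}
$\rho\gets U^{-8}\|\gr P(x)\|/(2L)$, \quad $x_{-1}\gets x$, \quad $x_0\gets x$\;
\lIf{$\rho=0$}{\Return $x$}
\For{$k=0,\dots,I-1$}{
 $y_k\gets x_k+\frac{1-\theta}{1+\theta}(x_k-x_{k-1})$, \quad
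 $Q\gets P+\frac{\lambda_{j-1}-\lambda_j}{2}\|\cdot-y_k\|^2$, \quad $u_0\gets y_k$\;
 \For{$h=1,\dots,H$}{
  $u_h\gets\Solve(\nu_h,\,Q^{S_h,u_{h-1}},\,u_{h-1})$, where $\nu_h$ is the $h$-th child of $\nu$ and $S_h$ is its list\;
 }
 $x_{k+1}\gets u_H+\rho\,\xi_k$ for a fresh standard Gaussian vector $\xi_k\in\mathbb R^d$\;
}
\Return $x_I$\;
\caption{$\Solve(\nu,P,x)$}\label{alg:solve}
\end{algorithm}

\section{Theoretical Results}

We first show that the solver is accurate although it reuses samples. We then bound its runtime and compare it with the best possible one.

\subsection{Optimization Guarantees}\label{sec:opt}

\begin{assumption}\label{as:loss}
For every $z$, the function $\ell(\cdot,z)$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. By enlarging $L$ if necessary, we take $\kappa=L/\mu\ge2$.
\end{assumption}

\begin{assumption}\label{as:noise}
The loss $\ell(w,Z)$ is integrable for each $w$, and $\E\|\gr\ell(w^*,Z)\|^2\le\sigma^2$. Moreover, $\|w^*\|\le R$ for a known $R\ge\sigma/\mu$.
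\end{assumption}

Assumption~\ref{as:loss} is the one made by \citet{flanp}. They also bound the variance of local stochastic gradients at every point. For batch size one and $s\ge2$, this implies our variance bound up to the factor $s/(s-1)$. We do not use their assumption that empirical risks and gradients converge uniformly.

\begin{theorem}\label{thm:solver}
Fix losses satisfying Assumption~\ref{as:loss}, a list $S$, a level-$J$ problem $P$ on $S$ with minimizer $x^*$, and a point $x$. Then
\[
\E\,\|\Minimize(P,x)-x^*\|^2\le2U^{-2}\|x-x^*\|^2,
\]
where the expectation is over the tree grown on $S$ and the Gaussian vectors.
\end{theorem}

\subsection{Wall-Clock Time Analysis}

The overhead of the recursion is
\[
\Gamma:=72\,H^6\,2^{4\sqrt{\log_2\kappa\,\log_2H}} .
\]
For each $\delta\in(0,1)$ we have $\Gamma\le\kappa^\delta(\log U)^{O(1/\delta)}$. In particular, $\Gamma=n^{o(1)}$ whenever $U$ is polynomial in $n$.

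\begin{prop}\label{prop:time}
In either variant of Algorithm~\ref{alg:main}, the calls to \Minimize{} take total time at most $\Gamma\,\Psi(|W_J|)$ and use at most $\Gamma\sqrt\kappa$ rounds of communication.
\end{prop}

\begin{proof}
A run of \Minimize{} contains at most $(IH)^{J-j}$ calls of level $j$. Each makes at most $2IH$ passes over its own list, including the final test at the root. Since $IH\le\sqrt q\,H^2$, there are at most $2q^{(J-j+1)/2}H^{2J+2}$ passes at level $j$. By the placement rule and \eqref{eq:psi}, each takes time at most
\[
t_{|W_j|}\le\Psi(|W_J|)\min\big\{1,\sqrt{|W_j|/\kappa}\big\}\le18\,H^{J/2}q^{(j-J)/2}\,\Psi(|W_J|).
\]
Here we used $\kappa=q^J$ and $|W_j|\le2H^{J-j}b_j\le290H^Jq^j$ for $j<J$. Summing over $J+1$ levels and at most two trees gives at most $72(J+1)\sqrt q\,H^{3J+2}\,\Psi(|W_J|)$. Put $X=\sqrt{\log_2\kappa\log_2H}$. Then $J+1\le H$, $q\le2^X$ and $H^J\le2^XH$, which proves the time bound. Summing the numbers of passes gives the bound on rounds.
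\end{proof}

There are two obstacles to being faster. Enough samples have to be read, and batches of each size have to be read often enough.

\begin{prop}\label{prop:lower}
Consider any algorithm with deadline $t$.
\begin{enumerate}
\item[(a)] If $K(t)\le M$ for some $M\in[n]$, then $\err\ge\cE(M)/(1+M^{-1/2})^2$ on some instance.
\item[(b)] Let $n\ge\kappa$ and $d\ge C\kappa^2\log(nT_N/T_1)$. If $t\le\frac1{400}\,t_b\sqrt{\kappa/b}$ for some integer $1\le b\le\kappa/2048$, then $\err\ge8\sigma^2/L$ on some instance.
\end{enumerate}
\end{prop}

In both instances the gradient variance is at most $\sigma^2$ at every point and on every local data set. The lower bounds therefore do not exploit the weakness of Assumption~\ref{as:noise}. We can now state our main result.

\begin{theorem}\label{thm:main}
Let $N$, $s$ and $T_1\le\dots\le T_N$ be arbitrary.
\begin{enumerate}
\item[(a)] For every $\eps>0$, the basic variant of \FLMP{} with $M=\min\{n,\max\{M_{\eps/16},\lceil8\kappa\rceil\}\}$ achieves $\err(\hat w)\le\eps$ in time at most $\Gamma\,\Psi(M)$. If $n\ge8\kappa$, then also $\E[F(\hat w)-F(w^*)]\le2\eps+8\sigma^2/(\mu n)$.
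\item[(b)] If $n\ge16\kappa$, $\eps\le\sigma^2/(64L)$ and $d\ge C\kappa^2\log(nT_N/T_1)$, then
\[
\tfrac1{400}\,\Psi(M_{2\eps})\ \le\ T^*(\eps)\ \le\ \Gamma\,\Psi(M_{\eps/16}).
\]
\end{enumerate}
\end{theorem}

To compare with earlier bounds, regard $\mu,\sigma,c$ as constants and let $\eps=c/n$. The first two conditions in (b) then say that $Ns\gtrsim\kappa$, and $M_{\eps/16}/n$ tends to a constant below one. For $M\ge\kappa$, $i=\lceil M/s\rceil$ and $b\le M$ we have $t_b\le\lceil b/i\rceil T_i$, and so
\[
\Psi(M)\le(s+\sqrt\kappa)\,T_{\lceil M/s\rceil}.
\]
Thus, up to $\Gamma$, the product $\kappa s$ in \eqref{eq:flanp} becomes $s+\sqrt\kappa$, and a constant fraction of the nodes may be arbitrarily slow.

Next, suppose that no node runs out of data, with $s\ge M\ge\kappa$ and $M\asymp\sigma^2/(\mu\eps)$ for a general $\eps$. Then $t_b\le(b+i)/\sum_{j\le i}T_j^{-1}$ for all $i$ and all $b\le M$, so $\Psi(M)$ is at most a constant times \eqref{eq:rennala}. It can be much smaller, even with very little data per node. Take $T_i=\sqrt i$, $s=2$, $N\asymp\kappa$ and $\eps=c/n$, with $d$ and $R$ polynomial in $\kappa$. Then $t_b\asymp\sqrt b$, and the three guarantees are as follows.
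\begin{center}
\begin{tabular}{ccc}
\hline
\FLANP{}, \eqref{eq:flanp} & accelerated Rennala SGD with fresh samples, \eqref{eq:rennala} & \FLMP{}\\
\hline
\rule{0pt}{2.6ex}$\kappa^{3/2}$ & $\kappa^{3/4}$ & $\kappa^{1/2+o(1)}$\\
\hline
\end{tabular}
\end{center}
In this example every scale $b\le\kappa$ contributes equally to \eqref{eq:psi}.

The one-pass variant moves the factor $\Gamma$ from all $M$ samples to a much smaller subsample.

\begin{prop}\label{prop:onepass}
Let $m\ge8\kappa$, $M\ge1$ and $M+2m\le n$. The one-pass variant runs in time at most $t_{M+2m}+\Gamma\,\Psi(2m)$, and its output satisfies
\[
\sqrt{\err(\hat w)}\le\Big(1+C\sqrt{\kappa/m}\Big)\sqrt{\cE(M)}+\frac{24\,\sigma\sqrt\kappa}{m\sqrt\mu}.
\]
\end{prop}

The leading term agrees with Proposition~\ref{prop:lower}(a), including its constant. This gives the exact asymptotics of the time to statistical accuracy.

\begin{theorem}\label{thm:sharp}
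Fix $\mu,\sigma,c>0$ and $\delta\in(0,1)$, and put $\varrho:=(1+2\mu c/\sigma^2)^{-1}$. Let $n\to\infty$ with $\kappa\le n^{1-\delta}$ and with $d,R$ polynomially bounded in $n$.
\begin{enumerate}
\item[(a)] Suppose $s/(\Gamma\sqrt\kappa)\to\infty$. There are integers $M^\pm=(\varrho+o(1))n$ such that, uniformly over all computation times,
\[
t_{M^-}\le T^*(c/n)\le(1+o(1))\,t_{M^+}.
\]
\item[(b)] Suppose $N\to\infty$, $s\ge1$ varies arbitrarily, and $T_1\le\dots\le T_N$ are the order statistics of $N$ independent standard exponential variables. Define $\vartheta_s$ by $\frac1s\sum_{j=1}^se^{-\vartheta_s/j}=1-\varrho$. Then
\[
\frac{T^*(c/n)}{\vartheta_s}\to1\ \text{ in probability and in mean},\qquad
\frac{\varrho^2}{4}\,s\le\vartheta_s\le s\ln\Big(1+\frac{\sigma^2}{2\mu c}\Big).
\]
\end{enumerate}
In both cases the one-pass variant of \FLMP{} attains the upper bound.
\end{theorem}

Part (b) uses the speed model of Theorem~2 of \citet{flanp}; another exponential rate only rescales time. With the parameters prescribed there, the expected runtimes of \FLANP{} and of full-participation \texttt{FedGATE} have order $\kappa s\log N$ and $\kappa s\log N\log(Ns)$, respectively. Hence
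\[
\frac{\E[T_{\FLMP}]}{\E[T_{\FLANP}]}=O\Big(\frac1{\kappa\log N}\Big),\qquad
\frac{\E[T_{\FLMP}]}{\E[T_{\texttt{FedGATE}}]}=O\Big(\frac1{\kappa\log N\,\log(Ns)}\Big),
\]
and no algorithm in the model can improve on \FLMP{} by a constant factor in the worst case.

\begin{remark}
Theorem~\ref{thm:main}(b) leaves a factor $O(\Gamma)$ in time and a constant factor in accuracy. We do not know whether $\Gamma$ can be made polylogarithmic, and we do not claim optimality when $Ns\ll\kappa$ or $\eps\gg\sigma^2/L$. The results are theoretical: the constants are large and we report no experiments.
\end{remark}

\appendix

\section{Proof of Proposition \ref{prop:erm}}

For a random vector or scalar $X$, let $\rms X:=(\E\|X\|^2)^{1/2}$. For a $\lambda$-strongly convex, $\beta$-smooth function $P$ with minimizer $x^*$, let $D_P:=(P-P(x^*))^{1/2}$. We use three standard facts.
\begin{enumerate}
\item[(F1)] $\|x-x^*\|\le\sqrt{2/\lambda}\,D_P(x)\le\|\gr P(x)\|/\lambda$.
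\item[(F2)] A nonnegative $\beta$-smooth function $g$ satisfies $\|\gr g\|^2\le2\beta g$, so $\sqrt g$ is $\sqrt{\beta/2}$-Lipschitz. In particular this holds for $D_P$.
\item[(F3)] If $P=\E p$ for a random convex $\beta$-smooth $p$, then $\E\|\gr p(x)-\gr p(x^*)\|^2\le2\beta D_P(x)^2$.
\end{enumerate}
The following lemma is a leave-one-out stability bound in the style of \citet{bousquet} and \citet{sco}.

\begin{lemma}\label{lem:stab}
Let $p,p_1,p_2,\dots$ be i.i.d.\ $\lambda$-strongly convex, $\beta$-smooth functions with mean $P$. Suppose $\varsigma^2:=\E\|\gr p(x^*)\|^2<\infty$, and let $m\ge8\beta/\lambda$.
\begin{enumerate}
\item[(a)] The minimizer $\hat x$ of $\sum_{i\le m}p_i$ satisfies $\E D_P(\hat x)^2\le4\varsigma^2/(\lambda m)$.
\item[(b)] For fixed $u$, the minimizer $u^+$ of $\sum_{i\le m}\big(p_i+\ip{\gr P(u)-\gr p_i(u)}{\cdot}\big)$ satisfies $\E D_P(u^+)^2\le\frac{8\beta}{\lambda m}D_P(u)^2$.
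\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $\Delta=\E D_P(\hat x)^2$, which is finite by (F1) and (F2). Let $y$ minimize $\sum_{i\le m+1}p_i$. The gradient of this sum at $\hat x$ is $\gr p_{m+1}(\hat x)$, so $\|\hat x-y\|\le\|\gr p_{m+1}(\hat x)\|/(\lambda m)$. Independence gives $\E p_{m+1}(\hat x)=\E P(\hat x)$. Symmetry gives $\E p_{m+1}(y)=\E\frac1{m+1}\sum_ip_i(y)\le P(x^*)$. By convexity and (F3),
\[
\Delta\le\E\big[p_{m+1}(\hat x)-p_{m+1}(y)\big]\le\frac{\E\|\gr p_{m+1}(\hat x)\|^2}{\lambda m}\le\frac{2\varsigma^2+4\beta\Delta}{\lambda m}\le\frac{2\varsigma^2}{\lambda m}+\frac\Delta2 .
\]
(b) The modified functions still have mean $P$. Their gradient at $x^*$ is $\gr p_i(x^*)-\gr p_i(u)$ minus its mean. By (F3) its second moment is at most $2\beta D_P(u)^2$. Now apply (a).
\end{proof}

When the $p_i$ are summands of $P$ drawn uniformly from its list, $u^+$ is the minimizer of the surrogate \eqref{eq:surrogate}.

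The second claim of Proposition~\ref{prop:erm} is Lemma~\ref{lem:stab}(a). For the first, the samples outside $S$ are independent of $w_S$, so
\[
\E F_n(w_S)=\frac Mn\,\E F_S(w_S)+\Big(1-\frac Mn\Big)\E F(w_S).
\]
By symmetry, $\E F_n(w_n)=\E F_S(w_n)\ge\E F_S(w_S)$. By (F1),
\[
F(w^*)-\E F_S(w_S)=\E D_{F_S}(w^*)^2\le\frac{\E\|\gr F_S(w^*)\|^2}{2\mu}\le\frac{\sigma^2}{2\mu M}.
\]
Together these give
\[
\err(w_S)\le\Big(1-\frac Mn\Big)\E\big[F(w_S)-F_S(w_S)\big]\le\Big(1-\frac Mn\Big)\frac{9\sigma^2}{2\mu M}=9\,\cE(M).
\]

\section{Proof of Theorem \ref{thm:solver}}

Say that a call $\Solve(\nu,P,x)$ \emph{succeeds} if its output is within $U^{-1}\|x-x^*\|$ of the minimizer $x^*$ of $P$. Let $\delta_j$ be the supremum of the failure probability at level $j$, over all fixed lists at $\nu$ and all fixed inputs $(P,x)$. The probability is over the collection $\omega$ of lists strictly below $\nu$ and over the Gaussian vectors.

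A level-$0$ problem is $L$-strongly convex and $2L$-smooth, so each gradient step at least halves the distance to $x^*$. Thus $\delta_0=0$. We will prove
\begin{equation}\label{eq:rec}
\delta_j\le IH\,\delta_{j-1}+U^{-5}\qquad(1\le j\le J).
\end{equation}
Fix a list and an input at level $j$. We may assume $r:=\|x-x^*\|>0$. Since $\mu r\le\|\gr P(x)\|\le2Lr$ and $\kappa\le U$,
\begin{equation}\label{eq:rho}
\tfrac12U^{-9}r\le\rho\le U^{-8}r .
\end{equation}
Put $\lambda=\lambda_{j-1}-\lambda_j$. Let $\phi(y)$ and $\prox(y)$ be the minimum and the minimizer of $Q_y:=P+\frac\lambda2\|\cdot-y\|^2$. The Moreau envelope $\phi$ is minimized at $x^*$. It is $\lambda$-smooth and $\alpha$-strongly convex with $\alpha=(1/\lambda+1/\lambda_j)^{-1}=\theta^2\lambda$. Moreover, $\prox(y)=y-\gr\phi(y)/\lambda$, so $\|y-\prox(y)\|\le\|y-x^*\|$.

\paragraph{Step 1: the inner loop at a fixed point.}
Run the inner loop from a deterministic $y$, and write $D=D_{Q_y}$. Let $u_h^+$ be the exact minimizer of the $h$-th surrogate, and let $G_h$ be the event that the first $h$ recursive calls succeed.

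Both $u_{h-1}$ and $G_{h-1}$ are independent of the subtree at $\nu_h$. Lemma~\ref{lem:stab}(b), with $m=b_{j-1}$, smoothness $2L$ and strong convexity $\lambda_{j-1}$, shows that the conditional mean of $D(u_h^+)$ is at most $\frac13D(u_{h-1})$. If we also condition on $S_h$, the input of the $h$-th call is fixed, so that call fails with probability at most $\delta_{j-1}$. If it succeeds, then (F1) and (F2) give
\[
D(u_h)\le D(u_h^+)+\frac{\sqrt L}{U}\|u_{h-1}-u_h^+\|\le D(u_h^+)+\frac{\sqrt{2\kappa}}{U}\big(D(u_{h-1})+D(u_h^+)\big).
\]
By \eqref{eq:U0} we have $U\ge144$, so $\sqrt{2\kappa}/U\le\frac18$. Therefore $\E[D(u_h)\mathbf 1_{G_h}]\le\frac12\E[D(u_{h-1})\mathbf 1_{G_{h-1}}]$. Iterating, using $2^{-H}\le U^{-16}$, and applying (F1) and (F2) again, we obtain
\begin{equation}\label{eq:inner}
\E\min\Big\{1,\frac{\|u_H-\prox(y)\|}{\rho}\Big\}\le H\delta_{j-1}+\sqrt{2U}\,U^{-16}\,\frac{\|y-x^*\|}{\rho}.
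\end{equation}
This bound cannot be applied directly at $y_k$, which depends on $\omega$. We apply it along an ideal trajectory instead.

\paragraph{Step 2: the ideal trajectory.}
Define $\bar x_k,\bar y_k$ as in Algorithm~\ref{alg:solve}, but with $\bar x_{k+1}=\prox(\bar y_k)+\rho\xi_k$. The law of this process does not depend on $\omega$. We use the usual potential for Nesterov's method:
\[
a_k:=\bar x_{k-1}+\frac{\bar x_k-\bar x_{k-1}}\theta,\qquad\cV_k:=\phi(\bar x_k)-\phi(x^*)+\frac\alpha2\|a_k-x^*\|^2 .
\]
Then $\bar y_k=(\bar x_k+\theta a_k)/(1+\theta)$ and $\cV_0\le\lambda r^2$.

Suppose first that $\xi_k=0$, and put $g=\gr\phi(\bar y_k)$. Then $a_{k+1}=(1-\theta)a_k+\theta\bar y_k-\frac\theta\alpha g$ and $\phi(\bar x_{k+1})\le\phi(\bar y_k)-\|g\|^2/(2\lambda)$. Expand $\|a_{k+1}-x^*\|^2$, and use $\theta(a_k-\bar y_k)=\bar y_k-\bar x_k$ and convexity of the squared norm. The terms in $\|g\|^2$ cancel, leaving
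\begin{align*}
\cV_{k+1}&\le(1-\theta)\Big[\phi(\bar y_k)+\ip g{\bar x_k-\bar y_k}-\phi(x^*)+\frac\alpha2\|a_k-x^*\|^2\Big]\\
&\quad+\theta\Big[\phi(\bar y_k)+\ip g{x^*-\bar y_k}+\frac\alpha2\|\bar y_k-x^*\|^2-\phi(x^*)\Big]\le(1-\theta)\cV_k .
\end{align*}
As a function of $\bar x_{k+1}$, the potential $\cV_{k+1}$ is nonnegative and $2\lambda$-smooth. So for general $\xi_k$, (F2) gives
\[
\sqrt{\cV_{k+1}}\le(1-\theta/2)\sqrt{\cV_k}+\sqrt\lambda\,\rho\,\|\xi_k\| .
\]
The points $\bar x_k$ and $a_k$, and hence $\bar y_k$, lie within $\sqrt{2\cV_k/\alpha}$ of $x^*$. Using $\E\|\xi_k\|\le\sqrt d$, \eqref{eq:rho} and $q,d\le U$,
\begin{equation}\label{eq:ideal}
\E\max\{\|\bar x_k-x^*\|,\|\bar y_k-x^*\|\}\le\sqrt{2q}\,\big(e^{-\theta k/2}r+2\sqrt{qd}\,\rho\big)\le\sqrt{2U}\,\big(e^{-\theta k/2}+2U^{-7}\big)r .
\end{equation}
Since $\theta I\ge15\log_2U$, we have $e^{-\theta I/2}\le U^{-7}$. Markov's inequality now gives
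\[
\Pr\big[\|\bar x_I-x^*\|>r/U\big]\le3\sqrt2\,U^{-11/2}\le\tfrac12U^{-5}.
\]

\paragraph{Step 3: coupling.}
This step is a Gaussian version of the sample-reuse argument of \citet{jin}. Let $\tau(\omega,y)$ be the total variation distance between the law of $u_H+\rho\xi$, given $\omega$ and the starting point $y$, and the law of $\prox(y)+\rho\xi$. Two Gaussians with covariance $\rho^2\mathrm{Id}$ and means $v,v'$ are at distance at most $\min\{1,\|v-v'\|/\rho\}$. By convexity of total variation, $\E_\omega\tau(\omega,y)$ is at most the right side of \eqref{eq:inner}.

All Gaussian vectors are fresh, including those inside recursive calls. So, given $\omega$, both $(x_{k-1},x_k)$ and $(\bar x_{k-1},\bar x_k)$ are Markov chains. Couple their transitions maximally for as long as they agree. Given $\omega$, they first separate at step $k$ with probability at most the mean of $\tau(\omega,\bar y_k)$ under the ideal law of $\bar y_k$. That law is the same for every $\omega$, so we may average over $\omega$ first. By \eqref{eq:rho}, \eqref{eq:inner} and \eqref{eq:ideal}, the chains separate with probability at most
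\[
I\Big(H\delta_{j-1}+\sqrt{2U}\,U^{-16}\cdot2\sqrt U\cdot2U^9\Big)=IH\delta_{j-1}+4\sqrt2\,I\,U^{-6}\le IH\delta_{j-1}+\tfrac12U^{-5}.
\]
The last step uses $I\le\sqrt U H\le U/12$, which follows from \eqref{eq:U0}. Together with Step 2 this proves \eqref{eq:rec}.

\paragraph{Step 4: conclusion.}
By \eqref{eq:U0}, $(IH)^J\le\sqrt\kappa\,H^{2J}\le U$. Hence \eqref{eq:rec} gives $\delta_J\le(IH)^JU^{-5}\le U^{-4}$. A level-$J$ problem is $\mu$-strongly convex and $L$-smooth. On success, $\|\gr P(x')\|\le Lr/U\le\mu r\le\|\gr P(x)\|$, so \Minimize{} returns $x'$. In every case the returned point has gradient norm at most $Lr$, and so lies within $\kappa r$ of $x^*$. The mean squared distance is thus at most $(U^{-2}+\kappa^2U^{-4})r^2\le2U^{-2}r^2$.

\section{Proof of Proposition \ref{prop:lower}}

In both parts we draw the instance at random and bound the average error from below.

\subsection*{Part (a)}

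Let $\ell(w,z)=\frac\mu2\|w\|^2-zw^{(1)}$, where $w^{(1)}$ is the first coordinate of $w$. Let $z=\sigma$ with probability $p$ and $z=-\sigma$ otherwise. Both assumptions hold, and $F_n(w)-F_n(w_n)\ge(\mu w^{(1)}-\bar z)^2/(2\mu)$, where $\bar z$ is the mean of all $n$ samples. Draw $p$ from the $\mathrm{Beta}(\sqrt M/2,\sqrt M/2)$ prior of \citet{hodges}.

Reveal each sample when the first evaluation on it ends. At the deadline, reveal further samples until exactly $M$ are known. Each revealed index is chosen using only earlier values and independent randomness. So, given $p$, the revealed values followed by the hidden ones are i.i.d. The Beta--binomial formulas give
\[
4\,\E[p(1-p)]=\frac{\sqrt M}{\sqrt M+1}\ge\frac{M}{(\sqrt M+1)^2},\qquad4\,\E\operatorname{Var}(p\mid\text{revealed})=\frac1{(\sqrt M+1)^2}.
\]
By the law of total variance, the average error is at least
\[
\frac{\E\operatorname{Var}(\bar z\mid\text{revealed})}{2\mu}\ge\frac{\sigma^2}{2\mu n^2}\cdot\frac{(n-M)M+(n-M)^2}{(\sqrt M+1)^2}=\frac{\cE(M)}{(1+M^{-1/2})^2}.
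\]

\subsection*{Part (b)}

\paragraph{The instance.}
Set
\[
G=4b,\qquad k=\Big\lfloor\sqrt{\frac{\kappa}{512G}}\Big\rfloor\ge1,\qquad r=\frac{\sigma}{4G\mu\sqrt k},\qquad\gamma=\frac r{8k^{3/2}},\qquad\eta=\frac\gamma{32r}=\frac1{256k^{3/2}} .
\]
Since $512Gk^2\le\kappa$, we have $\sigma/L\le\gamma/16$. Since $k\ge\frac12\sqrt{\kappa/(2048b)}$, the deadline satisfies $t<kt_b/4$.

Split $w$ into blocks $x_1,\dots,x_G$, and split each block into $k$ parts of dimension $d_0$, to be chosen below. Any further coordinates enter only the quadratic term. Let $v_{a,j}$ be supported on part $j$ of block $a$, with independent uniform entries $\pm d_0^{-1/2}$. These vectors are orthonormal and independent. For $1\le j\le k$ define
\[
g_a^j(x)=\sigma\max\Big\{\max_{i\le j}\big(\ip{v_{a,i}}x-i\gamma\big),\ \|x\|-2r\Big\},\qquad
h_a^j(x)=\min_y\Big\{g_a^j(y)+\frac L4\|y-x\|^2\Big\}.
\]
The function $g_a^j$ is convex and $\sigma$-Lipschitz. Hence $h_a^j$ is convex, $\sigma$-Lipschitz and $L/2$-smooth, and $g_a^j-\sigma^2/L\le h_a^j\le g_a^j$. The minimizing $y$ lies within $2\sigma/L\le\gamma/8$ of $x$.

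A sample is a uniformly random \emph{type} $a\in[G]$, with loss
\[
\ell(w,a)=\frac\mu2\|w\|^2+h_a^k(x_a).
\]
Assumption~\ref{as:loss} holds because $\kappa\ge2$. Since $\|\gr h_a^k\|\le\sigma$, the gradient variance is at most $\sigma^2$ everywhere and $\|w^*\|\le\sigma/\mu$. So Assumption~\ref{as:noise} holds too.

\paragraph{One evaluation reveals at most one new vector.}
Call $x$ \emph{$(a,j)$-blind} if $|\ip{v_{a,i}}x|\le\eta\|x\|$ for all $i\ge j$. We claim that $h_a^j=h_a^k$ near such a point. Let $\|y-x\|\le\gamma/4$.
\begin{itemize}
\item If $\|x\|\le4r$, then $|\ip{v_{a,i}}y|\le3\gamma/8$ for $i\ge j$. So the $j$-th affine piece exceeds all later ones.
\item If $\|x\|>4r$, then for $i\ge j$ we have $\ip{v_{a,i}}y-i\gamma\le\eta\|x\|-3\gamma/4<\|x\|/2-\gamma/4\le\|y\|-2r$.
\end{itemize}
Thus $g_a^j=g_a^k$ within distance $\gamma/4$ of $x$, and $h_a^j=h_a^k$ within distance $\gamma/8$.

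Consider a modified run with a counter $c_a$ for each type, initially $0$. A request on a sample of type $a$, made when $c_a=j-1<k$, is answered with $h_a^j$ in place of $h_a^k$. When that answer arrives, $c_a$ becomes $\max\{c_a,j\}$. Requests made when $c_a=k$ are answered truthfully. Call a type \emph{finished} if $c_a=k$ at the deadline.

The number of requests is at most $N_{\mathrm{req}}:=N(1+t/T_1)\le2n^2T_N/T_1$. Fix $(a,j)$ and condition on everything except $v_{a,j},\dots,v_{a,k}$. Until $c_a$ reaches $j$, the modified run does not depend on these vectors. So the points requested before that moment are fixed, and so is the output if $c_a$ never reaches $j$. By Hoeffding's inequality, block $a$ of each such point fails to be $(a,j)$-blind with probability at most $2ke^{-\eta^2d_0/2}$. Choose
\[
d_0=\big\lceil2\eta^{-2}\ln\big(8Gk^2(N_{\mathrm{req}}+1)\big)\big\rceil .
\]
The construction then uses $Gkd_0\le C\kappa^2\log(nT_N/T_1)$ dimensions. By a union bound, the event $\Omega$ that no such failure occurs has probability at least $3/4$. On $\Omega$ all modified answers are correct, so the true and modified runs coincide. Moreover, block $a$ of the output is $(a,k)$-blind for every unfinished type $a$.

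\paragraph{Few types are finished.}
For a finished type, the $k$ evaluations that raised its counter occupy non-overlapping time intervals. Their durations sum to at most $t$, so at least $k'=\lceil k/2\rceil$ of them ran on nodes with $T_i\le2t/k$. Mark exactly $k'$ such evaluations for each finished type. Node $i$ holds at most $s$ types, so it performs at most $\min\{sk',t/T_i\}$ marked evaluations. The number of finished types is therefore at most
\[
\sum_{i:\,T_i\le2t/k}\min\Big\{s,\frac{2t}{kT_i}\Big\}\le K(4t/k)<b=\frac G4 .
\]
Here we used $x\le\lfloor2x\rfloor$ for $x\ge1$, and $4t/k<t_b$.

\paragraph{Unfinished types are costly.}
Let $\pi_a$ be the fraction of the $n$ samples that have type $a$. Then $F_n$ separates over the blocks, and block $a$ contributes $\frac\mu2\|x_a\|^2+\pi_ah_a^k(x_a)$.

At $x^\circ=-rk^{-1/2}\sum_jv_{a,j}$ we have $\|x^\circ\|=r$ and $h_a^k(x^\circ)\le-\sigma r/\sqrt k$. At an $(a,k)$-blind point $x$ we have $g_a^k(x)\ge-\sigma(k+\frac18)\gamma$. This follows from the last affine piece if $\|x\|\le4r$, and from the norm term otherwise. Hence $h_a^k(x)\ge-2k\sigma\gamma=-\sigma r/(4\sqrt k)$. If $\pi_a\ge1/(2G)$, a blind block is thus suboptimal by at least
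\[
\frac1{2G}\cdot\frac{3\sigma r}{4\sqrt k}-\frac\mu2r^2=\mu r^2 .
\]
By Chebyshev's inequality, $\Pr[\pi_a<1/(2G)]\le4G/n\le1/4$. Let $Y\le G$ be the number of unfinished types with $\pi_a\ge1/(2G)$. Then $\E Y\ge G/2$, and so $\E[Y\mathbf 1_\Omega]\ge G/4$. The average error is at least
\[
\frac G4\,\mu r^2=\frac{\sigma^2}{64\,\mu Gk}\ge\frac{8\sigma^2}{L}.
\]

\section{Proof of Theorem \ref{thm:main}}

(a) The time bound is Proposition~\ref{prop:time}. By \eqref{eq:indep}, we may apply Theorem~\ref{thm:solver} conditionally on the data. By (F1), $\rms{w_S}\le R+\sigma/\mu\le2R$. Hence
\begin{equation}\label{eq:opterr}
\sqrt{L/2}\ \rms{\hat w-w_S}\le2\sqrt L\,R/U\le\sqrt\eps/4 .
\end{equation}
If $M=n$, then $\err(w_S)=0$. Otherwise Proposition~\ref{prop:erm} gives $\err(w_S)\le9\eps/16$. By (F2) and Minkowski's inequality, $\sqrt{\err(\hat w)}\le\frac34\sqrt\eps+\frac14\sqrt\eps$.

If $n\ge8\kappa$, the same argument applied to $F$ bounds the excess risk by $8\sigma^2/(\mu M)+\eps/8$. Since $\cE(M)\le\eps/16$, this is at most $8\sigma^2/(\mu n)+2\eps$.

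\medskip\noindent
(b) By \eqref{eq:M} and the hypotheses, $M_{\eps/16}\ge M_{2\eps}\ge8\kappa\ge16$. So the upper bound follows from (a).

If $t<t_{M_{2\eps}}$, apply Proposition~\ref{prop:lower}(a) with $M=M_{2\eps}-1$. Here $\cE(M)>2\eps$ and $(1+M^{-1/2})^2\le2$, so the error exceeds $\eps$. Thus $T^*(\eps)\ge t_{M_{2\eps}}$. Every term of $\Psi(M_{2\eps})$ with $b>\kappa/2048$ is at most $46\,t_{M_{2\eps}}\le46\,T^*(\eps)$. Every other term is at most $400\,T^*(\eps)$ by Proposition~\ref{prop:lower}(b).

\section{Proof of Proposition \ref{prop:onepass}}

By the placement rule, the labels in $A\cup A'\cup B$ have rank at most $M+2m$. With Proposition~\ref{prop:time} this gives the time bound. For the error we use \eqref{eq:indep} throughout. Write
\[
D=D_{F_n},\qquad\zeta=\sqrt{\kappa/m}\le8^{-1/2},\qquad\Sigma(w)^2=\frac1n\sum_{a=1}^n\|\gr f_a(w)\|^2 .
\]
By (F3), for every $w$,
\begin{equation}\label{eq:Sigma}
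|\Sigma(w)-\Sigma(w_n)|\le\sqrt{2L}\,D(w).
\end{equation}
We have $\rms{\Sigma(w^*)}\le\sigma$, and (F1) gives $\rms{D(w^*)}\le\sigma/\sqrt{2\mu n}$. Hence $\rms{\Sigma(w_n)}\le(1+\zeta)\sigma$.

\paragraph{The first solve.}
Lemma~\ref{lem:stab}(a), applied conditionally on the data, gives $\rms{D(w_A)}\le2(1+\zeta)\sigma/\sqrt{\mu m}\le3\sigma/\sqrt{\mu m}$. As in \eqref{eq:opterr}, replacing $w_A$ by $u$ adds at most $2\sqrt LR/U\le\sigma/\sqrt{\mu m}$. So
\begin{equation}\label{eq:Du}
\rms{D(u)}\le4\sigma/\sqrt{\mu m}.
\end{equation}

\paragraph{The pass.}
Let $e=\gr F_B(u)-\gr F_n(u)$. The set $B$ is independent of the data and of $u$. The variance formula for sampling without replacement gives $\E_B\|e\|^2\le\frac{n-M}{M(n-1)}\Sigma(u)^2$. By \eqref{eq:Sigma} and \eqref{eq:Du}, $\rms{\Sigma(u)}\le(1+7\zeta)\sigma$. Since $\sqrt{n/(n-1)}\le1+\zeta$,
\begin{equation}\label{eq:e}
\rms e/\sqrt{2\mu}\le(1+C\zeta)\sqrt{\cE(M)}.
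\end{equation}

\paragraph{The second solve.}
Put $P=F_n+\ip e\cdot$. Strong convexity gives $\min P\ge P(w_n)-\|e\|^2/(2\mu)$. With (F1),
\[
D_P(w)^2\le D(w)^2+\ip e{w-w_n}+\frac{\|e\|^2}{2\mu}\le\Big(D(w)+\frac{\|e\|}{\sqrt{2\mu}}\Big)^2 .
\]
The same holds with $P$ and $F_n$ exchanged, so $|D_P-D|\le\|e\|/\sqrt{2\mu}$ everywhere.

The last problem in Algorithm~\ref{alg:main} is exactly the surrogate $P^{A',u}$, and $A'$ is independent of the data, $u$ and $B$. By Lemma~\ref{lem:stab}(b), its minimizer $u^+$ satisfies $\rms{D_P(u^+)}\le\sqrt8\,\zeta\,\rms{D_P(u)}\le\rms{D_P(u)}$. By Theorem~\ref{thm:solver} and (F1),
\[
\sqrt{L/2}\ \rms{\hat w-u^+}\le\frac{\sqrt L}U\,\rms{u-u^+}\le\frac{\sqrt{8\kappa}}U\,\rms{D_P(u)} .
\]
Since $R\ge\sigma/\mu$, we have $U\ge\sqrt n\ge\sqrt m$. So (F2) gives $\rms{D_P(\hat w)}\le6\zeta\,\rms{D_P(u)}$. Passing from $D_P$ back to $D$,
\[
\sqrt{\err(\hat w)}=\rms{D(\hat w)}\le(1+6\zeta)\frac{\rms e}{\sqrt{2\mu}}+6\zeta\,\rms{D(u)} .
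\]
Substituting \eqref{eq:Du} and \eqref{eq:e} completes the proof.

\section{Proof of Theorem \ref{thm:sharp}}

Let $\eps=c/n$, so that $\cE(\varrho n)=\eps$. The parameter $U$ is polynomial in $n$, so $\Gamma=n^{o(1)}$. Choose
\[
m=\lceil n^{1-\delta/4}\rceil,\qquad M=M_{(1-n^{-\delta/8})\eps},\qquad M^+=M+2m,\qquad M^-=\lfloor(\varrho-n^{-1/4})n\rfloor .
\]
Then $M$, $M^+$ and $M^-$ all equal $(\varrho+o(1))n$. Also $\sqrt{\kappa/m}\le n^{-3\delta/8}$ and $\sqrt\kappa/m\le n^{-1/2-\delta/4}$. For large $n$, Proposition~\ref{prop:onepass} applies and gives
\[
\sqrt{\err(\hat w)/\eps}\le1-\tfrac12n^{-\delta/8}+O(n^{-\delta/4})\le1 .
\]
In the other direction, $\cE(M^-)\ge(1+\Omega(n^{-1/4}))\eps$, while $(1+(M^-)^{-1/2})^2=1+O(n^{-1/2})$. So Proposition~\ref{prop:lower}(a) excludes every deadline below $t_{M^-}$. Thus, for large $n$ and all computation times,
\begin{equation}\label{eq:sandwich}
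t_{M^-}\le T^*(c/n)\le t_{M^+}+\Gamma\,\Psi(2m).
\end{equation}

\paragraph{Part (a).}
For $x\in[0,1]$ we have $K(xt)\ge xK(t)-N$. Taking $t=t_{M^+}$ shows that $t_b\le\frac{b+N}{M^+}\,t_{M^+}$ for all $b\le M^+$; this is trivial when $b+N>M^+$. Since $\kappa\le m$,
\[
\Gamma\,\Psi(2m)\le\Gamma\,\frac{2m+N\sqrt\kappa}{M^+}\,t_{M^+}=O\Big(\Gamma n^{-\delta/4}+\frac{\Gamma\sqrt\kappa}{s}\Big)t_{M^+}=o(t_{M^+}).
\]

\paragraph{Part (b).}
Let $\Phi(t)=\frac1s\sum_{j=1}^se^{-t/j}$, so that $\Phi(\vartheta_s)=1-\varrho$. The upper bound on $\vartheta_s$ follows from $\Phi(t)\le e^{-t/s}$. The lower bound follows from $1-e^{-x}\le\sqrt x$, which gives $\varrho\le2\sqrt{\vartheta_s/s}$. Consequently, for fixed $\eta\in(0,1)$ and every $s$,
\[
\Phi((1+\eta)\vartheta_s)\le e^{-\eta\varrho^2/4}(1-\varrho),\qquad\Phi((1-\eta)\vartheta_s)\ge e^{\eta\varrho^2/4}(1-\varrho).
\]
The ratio $K(t)/n$ is an average of $N$ independent $[0,1]$-valued variables with mean $1-\Phi(t)$. By Chebyshev's inequality, with probability tending to one,
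\[
K((1-\eta)\vartheta_s)<M^-\le M^+\le K((1+\eta)\vartheta_s).
\]
Hence $t_{M^\pm}/\vartheta_s\to1$ in probability.

It remains to control the means and the last term of \eqref{eq:sandwich}. By R\'enyi's representation of exponential order statistics, $T_i=\sum_{j\le i}E_j/(N-j+1)$ with i.i.d.\ standard exponential $E_j$. Let $\chi=\max_{i\le N}\frac1i\sum_{j\le i}E_j$. Doob's inequality for the reverse martingale of averages gives $\E\chi^2\le8$.

Put $\varrho'=(1+\varrho)/2$. For $i\le\lceil\varrho'N\rceil$ we have $T_i\le i\chi/((1-\varrho')N)$. Therefore, for $b\le\varrho'n$,
\[
t_b\le\min\{b,s\}\,T_{\lceil b/s\rceil}\le\frac{2\chi}{1-\varrho'}\cdot\frac bN .
\]
It follows that $t_{M^+}/\vartheta_s$ has bounded second moment, and so $t_{M^\pm}/\vartheta_s\to1$ in mean as well. Since $\kappa\le m$, the same bound gives
\[
\E[\Gamma\,\Psi(2m)]=O(\Gamma m/N)=O(\Gamma n^{-\delta/4}s)=o(\vartheta_s).
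\]
Both ends of \eqref{eq:sandwich}, divided by $\vartheta_s$, therefore converge to $1$ in probability and in mean. This proves the theorem.

\end{document}
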